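# A sequential multi-block generalization of linearized ADMM for convex programming with proximal parameters independent of the number of blocks

Claude

*Autonomous unpublished manuscript*

**Abstract** The generalized linearized ADMM (G-LADMM) admits an indefinite proximal term, but its convergence theory covers only two blocks. We extend it to convex programs whose two groups of variables contain any number of blocks. The blocks are updated in a fixed order, with one proximity operator each, and are linked by memory vectors on a binary tree. With one block per group the method is exactly G-LADMM. Assuming that a saddle point exists, we prove convergence for every penalty σ > 0 and stepsize γ ∈ (0,2) when the proximal weights exceed σ‖A_i‖² in the first group and (2+γ)σ‖B_j‖²/4 in the second. The first group may be empty, so all proximal terms can be indefinite. The second bound is sharp for the method, whatever the number of blocks. We also prove an ergodic O(1/k) rate. If the weights keep a fixed relative margin and the blocks are shuffled once, their number enters the expected constant explicitly only through its squared logarithm.

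**Keywords** alternating direction method of multipliers · multi-block convex programming · linearization · indefinite proximal regularization · prediction-correction

**Mathematics Subject Classification** 65K10 · 90C25

## 1 Introduction

Many models in sparse regression and image decomposition minimize a sum of simple convex functions whose variables are coupled by a linear constraint. The alternating direction method of multipliers (ADMM) [1,2] is a standard tool for them, and its linearized forms need only proximity operators. The stepsize of a linearized subproblem is the reciprocal of its proximal weight, so small admissible weights are desirable.

For two blocks, He, Ma and Yuan [3] showed that the classical weight of the second subproblem can be multiplied by any τ > 3/4; see also [4,5]. Chang, Liu, Zhao and Song [6] proposed G-LADMM and proved its convergence on a domain of pairs (τ,γ). The optimal threshold, (2+γ)/4, is due to Jiang, Wu and Cai [7].

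The multi-block case is left as future work in [6]. The direct sequential extension of ADMM can diverge [8,9]. Parallel and partially parallel schemes converge, but their blockwise weights grow linearly with the number of blocks [10,11], even with optimal indefinite regularization [12]. Gaussian back substitution [13,14] avoids this growth, but its linearized form uses positive semidefinite proximal terms. Randomized primal-dual methods [15] also admit blockwise stepsizes, at the price of fresh sampling at every step and probabilistic guarantees.

We extend the convergence theorem of [6] to any number of blocks, for convex problems with a saddle point. The optimal two-block threshold is retained, and it now applies to the norm of each block separately. To our knowledge, this is the first deterministic ADMM for general multi-block convex problems with indefinite proximal terms and a threshold independent of the number of blocks. We also bound the cost of the construction in the convergence rate. In one example with q blocks, a single shuffle reduces the number of iterations needed for a fixed expected accuracy from order at least √q to O(log q).

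Several ingredients are borrowed. Making a coupled system triangular by adding a skew-symmetric operator is the idea behind the graph Douglas–Rachford methods [16]. The estimates in Sections 5.1 and 5.2 adapt the two-block analyses [3,6,7]. Dyadic splitting is the classical Rademacher–Menshov device, and testing a triangular matrix against the Hilbert matrix goes back to [17]. Shuffling once was studied for linear systems in [18].

Section 2 gives the model and earlier algorithms, and Section 3 the new method. Section 4 rewrites it as a two-block scheme in a larger space. Convergence and sharpness are proved in Section 5. Section 6 treats the dependence on the number of blocks, and Section 7 concludes.

## 2 The Model and Related Algorithms

We consider

$$\min\ \theta(u)=\sum_{i=1}^p f_i(x_i)+\sum_{j=1}^q g_j(y_j)\quad\text{s.t.}\quad \sum_{i=1}^pA_ix_i+\sum_{j=1}^qB_jy_j=c, \tag{1}$$

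where $p\ge0$, $q\ge1$, $u=(x,y)$ and $c\in\mathbb R^m$. The functions are closed, proper and convex on Euclidean spaces, and may include indicators of constraint sets. The four sums are denoted by $f(x)$, $g(y)$, $Ax$ and $By$. We assume that the Lagrangian $\theta(u)-\langle\lambda,Ax+By-c\rangle$ has a saddle point, as the proof in [6] also requires.

Fix $\sigma>0$ and $\gamma\in(0,2)$, and put

$$\tau_*=\frac{2+\gamma}{4},\qquad \kappa=1-\frac\gamma2=2(1-\tau_*).$$

The iterates of G-LADMM depend on its two dual stepsizes only through their sum $\gamma$. They are

$$\begin{aligned}
x^{k+1}&=\operatorname{prox}_{f/r}\big(x^k+r^{-1}A^*[\lambda^k-\sigma(Ax^k+By^k-c)]\big),\\
\lambda^{k+1/2}&=\lambda^k-\gamma\sigma(Ax^{k+1}+By^k-c),\\
y^{k+1}&=\operatorname{prox}_{g/s}\big(y^k+s^{-1}B^*\lambda^{k+1/2}\big),\\
\lambda^{k+1}&=\lambda^{k+1/2}-\sigma B(y^{k+1}-y^k).
\end{aligned}\tag{2}$$

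Theorem 1 of [6] gives convergence for $r>\sigma\|A\|^2$ and $s=\tau r_B$, where $r_B>\sigma\|B\|^2$ and

$$1>\tau>\frac{4\gamma^2-5\gamma+10}{4\gamma^2-8\gamma+16}=\tau_*+\frac{(2-\gamma)(1-\gamma)^2}{4(\gamma^2-2\gamma+4)}.$$

Applied to (1), scheme (2) updates all $y_j$ in parallel. Its weight is governed by $\|B\|^2$, which can be as large as $q\max_j\|B_j\|^2$.

One may try to update the blocks successively instead. For $p=0$ and $\gamma=1$ this gives

$$\begin{aligned}
y_j^{k+1}&=\operatorname{prox}_{g_j/s_j}\Big(y_j^k+s_j^{-1}B_j^*\Big[\lambda^k-\sigma\Big(\sum_{i<j}B_iy_i^{k+1}+\sum_{i\ge j}B_iy_i^k-c\Big)\Big]\Big),\\
\lambda^{k+1}&=\lambda^k-\sigma(By^{k+1}-c).
\end{aligned}\tag{3}$$

No fixed proximal parameter, however large, makes (3) convergent in general. We record a proof of this variant of the counterexample in [8]; see also [19].

**Proposition 1** *For every $\tau>0$ there is an instance with three scalar blocks and $\|B_j\|=1$ on which (3), with $s_j=\tau\sigma$, has an unbounded orbit.*

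*Proof* By scaling, let $\sigma=1$. Take $g=0$, $c=0$ and $B=Q^{1/2}$, where $Q=(1-\varepsilon)\mathbf 1\mathbf 1^T+\varepsilon\mathcal I$ is $3\times3$. Let $L$ be the strictly lower triangular part of $Q$. If

$$Qv=\mu(\tau\mathcal I+L)v,\qquad(\xi-1)^2+\mu(2\xi-1)=0,$$

then $y^k=\xi^kv$, $\lambda^k=\xi^{k+1}Bv/(1-\xi)$ is a complex orbit of (3).

As $\varepsilon\downarrow0$, the matrix $\varepsilon Q^{-1}$ tends to the projector onto $\mathbf 1^\perp$. Hence two eigenvalues of $\varepsilon Q^{-1}(\tau\mathcal I+L)$ tend to $\tau-\frac12\pm \mathrm i/\sqrt{12}$, and we can choose $\mu$ so that $\mu/\varepsilon$ has a nonreal limit. One of the roots $\xi=1\pm\sqrt{-\mu}+O(\varepsilon)$ then satisfies $|\xi|>1$ for small $\varepsilon$. The real or the imaginary part of its orbit is unbounded. □

## 3 Multi-Block Generalization of Linearized ADMM

### 3.1 Notations

We give $x_i$ a weight $r_i$ and $y_j$ a weight $s_j$, subject to

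$$r_i>\sigma\|A_i\|^2\quad(1\le i\le p),\qquad s_j>\tau_*\sigma\|B_j\|^2\quad(1\le j\le q). \tag{4}$$

Choose a *margin* $\delta\in(0,1]$ such that $r_i\ge(1+\delta)\sigma\|A_i\|^2$ and $s_j\ge(1+\delta)\tau_*\sigma\|B_j\|^2$ for all $i,j$.

Form a binary tree with root $\{1,\dots,q\}$. Each interval $I$ with $|I|\ge2$ has two children: $I'$ consists of its first $\lceil|I|/2\rceil$ elements, and $I''$ of the others. The height of the tree is $h=\lceil\log_2q\rceil$. Let $\mathcal T_l$ be the set of nodes of depth $l$, and let $l_j$ be the depth of the leaf $\{j\}$. Define the *level penalties*

$$t_0=\tau_*\sigma,\qquad t_{l+1}=t_l+\delta t_0\Big(\frac1{2h}+\frac{2^{-l/2}}7\Big)\quad(0\le l<h). \tag{5}$$

Since $\sum_{l\ge0}2^{-l/2}<7/2$, we have $t_h<(1+\delta)t_0$. For $l<h$ put

$$\varepsilon_l=\frac{t_{l+1}-t_l}{t_l},\qquad P_l=\frac{t_l(1+\varepsilon_l^2)}{\varepsilon_l}.$$

Every node $I$ other than the root stores a memory vector $z_I\in\mathbb R^m$. Write

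$$\mathbf y=(y,z),\qquad (Cy)_I=\sum_{j\in I}B_jy_j .$$

We call $\mathbf y$ *consistent* if $z=Cy$. The function $g$ and the operator $B$ act on $\mathbf y$ through its component $y$.

The first group has its own tree, level penalties and enlarged variable $\mathbf x$. They are defined in the same way from $p,f_i,A_i,r_i$, except that $t_0=\sigma$. If $p=0$, everything involving $x$ is omitted. Finally, $w=(\mathbf x,\mathbf y,\lambda)$, and a saddle point is identified with its consistent enlargement.

### 3.2 The Algorithm

**Procedure Sweep$(I,\zeta)$**, for $I\in\mathcal T_l$ and $\zeta\in\mathbb R^m$.

If $I=\{j\}$, set

$$y_j\leftarrow\operatorname{prox}_{g_j/s_j}\big(y_j+s_j^{-1}B_j^*(\zeta-t_lB_jy_j)\big) \tag{6}$$

and return the new vector $B_jy_j$.

Otherwise, let $t=t_l$, $\varepsilon=\varepsilon_l$, $z'=z_{I'}$ and $z''=z_{I''}$. Compute successively

$$\begin{aligned}
v'&=\operatorname{Sweep}\big(I',\ \zeta-t(z''-\varepsilon z')\big),\\
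v''&=\operatorname{Sweep}\big(I'',\ \zeta-t(2v'-z'-\varepsilon z'')\big).
\end{aligned}\tag{7}$$

With $d'=v'-z'$ and $d''=v''-z''$, update

$$z_{I'}\leftarrow z'+\frac{\varepsilon(\varepsilon d'-d'')}{1+\varepsilon^2},\qquad z_{I''}\leftarrow z''+\frac{\varepsilon(d'+\varepsilon d'')}{1+\varepsilon^2}, \tag{8}$$

and return $v'+v''$.

**Algorithm 1 (multi-block G-LADMM)**

*Step 0.* Choose any $w^0$ and set $k=0$.

*Step 1.* Obtain $\mathbf x^{k+1}$ by calling Sweep at the root of the first tree with $\zeta=\lambda^k-\sigma(By^k-c)$. Set
$$\lambda^{k+1/2}=\lambda^k-\gamma\sigma(Ax^{k+1}+By^k-c).$$

*Step 2.* Obtain $\mathbf y^{k+1}$ by calling Sweep at the root of the second tree with $\zeta=\lambda^{k+1/2}+t_0By^k$. Set
$$\lambda^{k+1}=\lambda^{k+1/2}-\sigma B(y^{k+1}-y^k).$$

*Step 3.* Increase $k$ by one and go to Step 1.

**Remark 1** For $p=q=1$ there is no memory, and Algorithm 1 is exactly (2). In general an iteration needs, per block, one proximity operator, one product with the block operator, one with its adjoint, and $O(m)$ further operations. It stores $O(p+q)$ vectors of length $m$.

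## 4 A Prediction-Correction Interpretation

At each node, (7) adds $t\begin{pmatrix}\varepsilon&-1\\1&\varepsilon\end{pmatrix}$ to the coupling matrix $t\begin{pmatrix}1&1\\1&1\end{pmatrix}$ of the two children. The sum is triangular, and the diagonal grows only by the factor $1+\varepsilon$. The correction (8) turns the added term into a skew-symmetric one.

The next two lemmas make this precise. They hold for any positive weights and any level penalties $0<t_0<\dots<t_h$. Suppose that a call at the root with input $\zeta$ maps $(y,z)$ to $(y^+,z^+)$. For the children of $I\in\mathcal T_l$ define

$$\eta_{I'}=t_l(\varepsilon_ld'-d''),\qquad\eta_{I''}=t_l(d'+\varepsilon_ld'').$$

**Lemma 1 (Prediction step)** *For every $j$,*

$$B_j^*\Big(\zeta-t_0By^+-\sum_{I\ni j}\eta_I\Big)-(s_j\mathcal I-t_{l_j}B_j^*B_j)(y_j^+-y_j)\in\partial g_j(y_j^+),$$

*where the sum runs over nodes other than the root.*

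*Proof* Let $\zeta_I$ and $v_I=\sum_{j\in I}B_jy_j^+$ be the input and output at $I\in\mathcal T_l$, and put $\mu_I=\zeta_I-t_lv_I$. By (7) and $t_{l+1}=(1+\varepsilon_l)t_l$,

$$\mu_{I'}=\mu_I-\eta_{I'},\qquad\mu_{I''}=\mu_I-\eta_{I''}.$$

Thus $\mu_{\{j\}}=\zeta-t_0By^+-\sum_{I\ni j}\eta_I$. The assertion is now the optimality condition of (6). □

**Lemma 2 (Correction step)** *For the children of $I\in\mathcal T_l$,*

$$\begin{pmatrix}\eta_{I'}\\ \eta_{I''}\end{pmatrix}=P_l\begin{pmatrix}z_{I'}^+-z'\\ z_{I''}^+-z''\end{pmatrix}=\varepsilon_lP_lJ_0\begin{pmatrix}v'-z_{I'}^+\\ v''-z_{I''}^+\end{pmatrix},\qquad J_0=\begin{pmatrix}0&-1\\1&0\end{pmatrix}.$$

*Proof* The first equality is (8). The second follows because (8) gives

$$v'-z_{I'}^+=\frac{d'+\varepsilon_l d''}{1+\varepsilon_l^2},\qquad v''-z_{I''}^+=\frac{d''-\varepsilon_l d'}{1+\varepsilon_l^2}.\qquad\square$$

Let $J$ act as $\varepsilon_lP_lJ_0$ on each pair of siblings of depth $l+1$. It is skew-symmetric and invertible. Put $E\mathbf y=Cy-z$ and $S_B=E^*JE$. Define the symmetric operator $D_B$ by

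$$\|\mathbf y\|_{D_B}^2=\sum_j\big(s_j\|y_j\|^2-t_{l_j}\|B_jy_j\|^2\big)+\sum_{l<h}P_l\sum_{I\in\mathcal T_{l+1}}\|z_I\|^2. \tag{9}$$

Lemma 2 gives $\eta=JE\mathbf y^+$, so $S_B\mathbf y^+=(C^*\eta,-\eta)$. The two lemmas are therefore the two components of the inclusion

$$B^*(\zeta-t_0By^+)-D_B(\mathbf y^+-\mathbf y)\in(\partial g+S_B)(\mathbf y^+). \tag{10}$$

The operator $S_B$ is skew-symmetric, and it vanishes at consistent points. Under (4) and (5), $D_B$ is positive definite. The operators $S_A$ and $D_A$ are defined likewise and have the same properties.

## 5 Convergence Analysis

Dividing the objective, the multiplier, the weights and the level penalties by $\sigma$ does not change $\mathbf x^k$ or $\mathbf y^k$. We therefore take $\sigma=1$ in this section. Except in Theorem 2, (4) and (5) are in force. We write $\|v\|_M^2=\langle v,Mv\rangle$ for any symmetric $M$, and $\Delta v^k=v^k-v^{k-1}$.

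### 5.1 Basic Properties

Put

$$e^k=Ax^k+By^{k-1}-c,\qquad b^k=B\Delta y^k,\qquad T=D_B-\tfrac\kappa2B^*B.$$

By (10) and $1-\tau_*=\kappa/2$, the iterates satisfy, for $k\ge1$,

$$\begin{aligned}
A^*(\lambda^{k-1}-e^k)-D_A\Delta\mathbf x^k&\in(\partial f+S_A)(\mathbf x^k),\\
B^*\lambda^k-T\Delta\mathbf y^k&\in(\partial g+S_B)(\mathbf y^k),\\
\Delta\lambda^k&=-\gamma e^k-b^k.
\end{aligned}\tag{11}$$

Define

$$\begin{aligned}
\|w\|_H^2&=\|\mathbf x\|_{D_A}^2+\|\mathbf y\|_T^2+\tfrac1\gamma\|\lambda+By\|^2-2\langle\lambda,By\rangle\\
&=\|\mathbf x\|_{D_A}^2+\|\mathbf y\|_{D_B}^2+\tfrac{3\kappa}2\|By\|^2+\tfrac1\gamma\|\lambda+(1-\gamma)By\|^2 .
\end{aligned}\tag{12}$$

The second expression shows that $H$ is positive definite.

**Lemma 3** *Let $w=(\mathbf x,\mathbf y,\lambda)$, where $\mathbf x,\mathbf y$ are consistent and $Ax+By=c$. Put*

$$\begin{aligned}
\Gamma_k(w)&=\theta(u^k)-\theta(u)-\langle\lambda,Ax^k+By^k-c\rangle,\\
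N_k&=\|\Delta\mathbf x^k\|_{D_A}^2+\|\Delta\mathbf y^k\|_{D_B}^2-\tfrac\kappa2\|b^k\|^2+2\kappa\|e^k\|^2.
\end{aligned}$$

*Then for $k\ge1$,*

$$2\Gamma_k(w)\le\|w^{k-1}-w\|_H^2-\|w^k-w\|_H^2-N_k.$$

*Proof* A hat denotes the difference between an iterate and the corresponding component of $w$. Since $S_B\mathbf y=0$, skew-symmetry gives $\langle S_B\mathbf y^k,\hat{\mathbf y}^k\rangle=0$, and the same holds for $S_A$. The subgradient inequalities in (11) thus yield

$$\Gamma_k(w)\le\langle\hat\lambda^{k-1}-e^k,A\hat x^k\rangle+\langle\hat\lambda^k,B\hat y^k\rangle-\langle D_A\Delta\mathbf x^k,\hat{\mathbf x}^k\rangle-\langle T\Delta\mathbf y^k,\hat{\mathbf y}^k\rangle .$$

Let $\xi^k=\hat\lambda^k+B\hat y^k$, so that $\xi^k=\xi^{k-1}-\gamma e^k$. Since $A\hat x^k=e^k-B\hat y^{k-1}$,

$$\begin{aligned}
2\langle\hat\lambda^{k-1}-e^k,A\hat x^k\rangle&=2\langle\xi^{k-1},e^k\rangle-2\|e^k\|^2-2\langle\hat\lambda^{k-1},B\hat y^{k-1}\rangle\\
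&=\tfrac1\gamma\big(\|\xi^{k-1}\|^2-\|\xi^k\|^2\big)-2\kappa\|e^k\|^2-2\langle\hat\lambda^{k-1},B\hat y^{k-1}\rangle .
\end{aligned}$$

Apply the identity $2\langle M\Delta v^k,v^k\rangle=\|v^k\|_M^2-\|v^{k-1}\|_M^2+\|\Delta v^k\|_M^2$ to the terms with $D_A$ and $T$. The first line of (12) then gives the result. □

### 5.2 Bounding the Term $N_k$

The term $N_k$ need not be nonnegative. We compare it with the nonnegative quantities

$$\begin{aligned}
\varphi_k&=\tfrac\kappa\gamma\big(\|\Delta\mathbf y^k\|_{D_B}^2+\tfrac\kappa2\|b^k\|^2\big),\\
\psi_k&=\|\Delta\mathbf x^k\|_{D_A}^2+\|\Delta\mathbf y^k\|_{D_B}^2+\tfrac\kappa2\|2e^k+b^k\|^2 .
\end{aligned}$$

**Lemma 4** *For $k\ge2$ we have $N_k\ge\psi_k+\varphi_k-\varphi_{k-1}$.*

*Proof* The operator $\partial g+S_B$ is monotone. Hence (11), taken at $k$ and $k-1$, gives

$$0\le-\langle\gamma e^k+b^k,b^k\rangle+\tfrac\kappa2\langle b^k-b^{k-1},b^k\rangle-\langle D_B(\Delta\mathbf y^k-\Delta\mathbf y^{k-1}),\Delta\mathbf y^k\rangle .$$

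By the Cauchy–Schwarz inequality,

$$\begin{aligned}
\langle b^k-b^{k-1},b^k\rangle&\le\tfrac32\|b^k\|^2+\tfrac12\|b^{k-1}\|^2,\\
2\langle D_B(\Delta\mathbf y^k-\Delta\mathbf y^{k-1}),\Delta\mathbf y^k\rangle&\ge\|\Delta\mathbf y^k\|_{D_B}^2-\|\Delta\mathbf y^{k-1}\|_{D_B}^2.
\end{aligned}$$

Insert these bounds, multiply by $2\kappa/\gamma$, and use $1-\kappa=\gamma/2$. We obtain

$$2\kappa\langle e^k,b^k\rangle+\kappa\|b^k\|^2\le\varphi_{k-1}-\varphi_k .$$

The left side equals $\psi_k-N_k$. □

**Lemma 5** *For every saddle point $w^*$ and every $n\ge1$,*

$$\sum_{k=1}^nN_k\ge-\frac9\gamma\|w^0-w^*\|_H^2.$$

*Proof* By (12),

$$-N_1\le\tfrac\kappa2\|b^1\|^2\le\tfrac13\|\Delta w^1\|_H^2,\qquad\varphi_1\le\tfrac\kappa\gamma\|\Delta w^1\|_H^2.$$

Put $d_k=\|w^k-w^*\|_H$. Since $\Gamma_1(w^*)\ge0$, Lemma 3 gives $d_1^2-d_0^2\le(d_0+d_1)^2/3$. Hence $d_1\le2d_0$ and $\|\Delta w^1\|_H\le3d_0$. By Lemma 4,

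$$\sum_{k=1}^nN_k\ge N_1-\varphi_1\ge-9\Big(\frac13+\frac\kappa\gamma\Big)d_0^2\ge-\frac9\gamma d_0^2.\qquad\square$$

### 5.3 Convergence

**Theorem 1** *Let $p\ge0$, $q\ge1$ and $\gamma\in(0,2)$, and suppose that (1) has a saddle point. If the weights satisfy (4), then Algorithm 1 with the level penalties (5) converges to a saddle point from every starting point.*

*Proof* For a saddle point $w^*$ we have $\Gamma_k(w^*)\ge0$. Lemmas 3 and 4 give

$$\|w^k-w^*\|_H^2+\varphi_k+\psi_k\le\|w^{k-1}-w^*\|_H^2+\varphi_{k-1}\qquad(k\ge2). \tag{13}$$

Thus $\{w^k\}$ is bounded and $\sum\psi_k<\infty$. As $D_A$ and $D_B$ are positive definite, $\Delta\mathbf x^k\to0$ and $\Delta\mathbf y^k\to0$. It follows that $b^k$, $e^k$, $\Delta\lambda^k$ and $\varphi_k$ also tend to zero.

Let $w^\infty$ be a cluster point. Subdifferentials have closed graphs, so (11) gives

$$A^*\lambda^\infty\in(\partial f+S_A)(\mathbf x^\infty),\qquad B^*\lambda^\infty\in(\partial g+S_B)(\mathbf y^\infty),\qquad Ax^\infty+By^\infty=c.$$

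The memory component of the second inclusion reads $JE\mathbf y^\infty=0$. Hence $\mathbf y^\infty$ is consistent and $S_B\mathbf y^\infty=0$. The same holds for $\mathbf x^\infty$, so $w^\infty$ is a saddle point.

Now use (13) with $w^*=w^\infty$. The sequence $\|w^k-w^\infty\|_H^2+\varphi_k$ is nonincreasing and has a subsequence tending to zero. Therefore $w^k\to w^\infty$. □

**Remark 2** For $p=q=1$, Theorem 1 contains Theorem 1 of [6] and has the threshold of [7]; we claim no novelty for that case. Any multi-block problem can be written with $p=0$. Then all blocks with $B_j\neq0$ may use $s_j=\tau\sigma\|B_j\|^2$ with a common $\tau\in(\tau_*,1)$.

### 5.4 Sharpness of the Domain

The bound on $s_j$ cannot be lowered for even one block, whichever level penalties are used.

**Theorem 2** *Fix the operators in (1), positive weights, and any positive increasing level penalties. Suppose that $s_j\le\tau_*\sigma\|B_j\|^2$ for some $j$. Then there are an instance with these operators and a saddle point, and a consistent starting point, for which Algorithm 1 does not converge.*

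*Proof* Take $c=0$ and $g_j=0$, and let all other functions be the indicator of $\{0\}$. The origin is a saddle point. Let $\beta=\|B_j\|^2>0$, and choose $v\ne0$ with $B_j^*B_jv=\beta v$. Start from $\mathbf x^0=0$, $\mathbf y^0=0$ and $\lambda^0=B_jv$.

Then $y_j^k=\alpha_kv$ for scalars $\alpha_k$, and the other blocks stay zero. All multipliers and memories are multiples of $B_jv$, and we identify them with their coefficients.

Suppose that $w^k$ converges. For $-1<\omega<0$, transform each scalar sequence $(a_k)$ into $\sum_{k\ge1}a_k\omega^k$. Let $Y$ be the transform of $(\alpha_k)$, and put $\nu=1-\omega$. In the sweep that produces $y^k$,

$$\zeta-t_0By^k=\lambda^0-By^{k-1}-\gamma\sum_{i<k}By^i-t_0B\Delta y^k .$$

Its transform is $\omega/\nu-(\omega+\gamma\omega/\nu+t_0\nu)Y$.

Consider two siblings of depth $l+1$, one of which contains $j$. By Lemma 2, their transformed memories $Z$ satisfy $\nu Z=\varepsilon_lJ_0(V-Z)$, where $V$ is $(Y,0)^T$ or $(0,Y)^T$. Hence

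$$P_l\nu Z=\frac{P_l\varepsilon_l\nu}{\nu^2+\varepsilon_l^2}(\varepsilon_l\mathcal I+\nu J_0)V .$$

For the sibling $I\ni j$, the transform of $\eta_I$ is therefore $t_l\varepsilon_l\nu Y(1+\varepsilon_l^2)/(\nu^2+\varepsilon_l^2)$.

Substitute these expressions into Lemma 1 and use $t_{l_j}-t_0=\sum_{l<l_j}t_l\varepsilon_l$. This gives

$$\chi(\omega)Y(\omega)=\frac{\omega}{\nu^2},\qquad\chi(\omega)=\frac{s_j}\beta+\frac{\omega(\nu+\gamma)}{\nu^2}-\sum_{l<l_j}t_l\varepsilon_l\frac{\nu^2-1}{\nu^2+\varepsilon_l^2}. \tag{14}$$

We have $\chi(0)>0$ and $\chi(-1)\le s_j/\beta-\tau_*\le0$. By (14), $\chi$ has no zero in $(-1,0)$. Thus $\chi(-1)=0$, and $\chi(\omega)=O(1+\omega)$ as $\omega\downarrow-1$. But convergence of $\alpha_k$ implies $(1+\omega)Y(\omega)\to0$. Hence $\chi Y\to0$, whereas $\omega/\nu^2\to-1/4$. This contradicts (14). □

## 6 Dependence on the Number of Blocks

Small weights would be of little use if the memory made the rate constant large. We now bound this constant, for general $\sigma>0$.

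### 6.1 Ergodic Rate

Fix a saddle point $w^*$ and a number $\rho>\|\lambda^*\|$. The quantity

$$\mathcal E_\rho(u)=\theta(u)-\theta(u^*)+\rho\|Ax+By-c\|$$

is at least $(\rho-\|\lambda^*\|)\|Ax+By-c\|$. It therefore controls both infeasibility and objective error. Put $a_j=B_j(y_j^0-y_j^*)$ and $a=\sum_ja_j$, and define

$$M_B=\sum_{l<h}P_l\sum_{I\in\mathcal T_{l+1}}\Big\|\sum_{j\in I}a_j\Big\|^2 .$$

Define $M_A$ in the same way from the vectors $A_i(x_i^0-x_i^*)$.

**Theorem 3** *Under the assumptions of Theorem 1, let the starting point be consistent, and put $\bar u^n=\frac1n\sum_{k=1}^nu^k$. Then $\mathcal E_\rho(\bar u^n)\le6R^2/(\gamma n)$ for all $n\ge1$, where*

$$\begin{aligned}
R^2={}&\sum_ir_i\|x_i^0-x_i^*\|^2+\sum_js_j\|y_j^0-y_j^*\|^2+M_A+M_B\\
&+\tfrac32\kappa\sigma\|a\|^2+\frac{\big(\rho+\|\lambda^0+(1-\gamma)\sigma a\|\big)^2}{\gamma\sigma}.
\end{aligned}$$

*For every order of the blocks,*

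$$M_B\le\frac{98\,\sigma q}\delta\sum_j\|a_j\|^2. \tag{15}$$

*If the blocks of the group are put in uniformly random order once, before the first iteration, then*

$$\mathbb E\,M_B\le\frac\sigma\delta\Big(8\lceil\log_2q\rceil^2\sum_j\|a_j\|^2+98\|a\|^2\Big). \tag{16}$$

*The corresponding bounds hold for $M_A$.*

*Proof* For the rate we may again scale to $\sigma=1$. Let $w=(\mathbf x^*,\mathbf y^*,\lambda)$ with $\|\lambda\|\le\rho$. By (9) and (12), $\|w^0-w\|_H^2\le R^2$, and this includes $w=w^*$. Lemmas 3 and 5 give

$$2\sum_{k=1}^n\Gamma_k(w)\le\Big(1+\frac9\gamma\Big)R^2\le\frac{12R^2}\gamma.$$

Apply Jensen's inequality and maximize over $\lambda$ to obtain the rate.

Next, (5) and $t_h\le2t_0\le2\sigma$ imply

$$P_l=\frac{t_l^2+(t_{l+1}-t_l)^2}{t_{l+1}-t_l}\le\frac{t_{l+1}^2}{t_{l+1}-t_l}\le\frac\sigma\delta\min\{8h,\ 28\cdot2^{l/2}\}.$$

Hence $\sum_lP_l\le8\sigma h^2/\delta$ and $\sum_l2^{-l}P_l\le98\sigma/\delta$.

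For $l<h$, the nodes of $\mathcal T_{l+1}$ are disjoint and have at most $\lceil q/2^{l+1}\rceil\le2^{-l}q$ elements. The Cauchy–Schwarz inequality now gives (15).

Under a random order, each node holds a uniformly random subset of its size. Therefore

$$\begin{aligned}
\mathbb E\Big\|\sum_{j\in I}a_j\Big\|^2&=\frac{|I|}q\sum_j\|a_j\|^2+\frac{|I|(|I|-1)}{q(q-1)}\sum_{i\ne j}\langle a_i,a_j\rangle\\
&\le\frac{|I|}q\sum_j\|a_j\|^2+\frac{|I|^2}{q^2}\|a\|^2 .
\end{aligned}$$

The sum over $I\in\mathcal T_{l+1}$ is at most $\sum_j\|a_j\|^2+2^{-l}\|a\|^2$. This proves (16). □

A term of order $\sigma\|a\|^2=\sigma\|B(y^0-y^*)\|^2$ already occurs in the standard bound for two-block ADMM with exact subproblems. For $p=0$, the vector $a$ is simply the initial residual.

### 6.2 Optimality of the Logarithmic Factor

We ask whether another correction with scalar coefficients could improve (16). Let $C\in\mathbb R^{n\times q}$ and $F,P\in\mathbb R^{n\times n}$, with $P$ positive definite. These matrices act blockwise on tuples of vectors in $\mathbb R^m$. With $v=(B_jy_j^+)_j$, consider the block multipliers and the correction

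$$\mathbf 1\zeta-t\mathbf 1\mathbf 1^Tv-C^TF(Cv-z),\qquad z^+=z+P^{-1}F(Cv-z).$$

We impose two conditions:

(i) $t\mathbf 1\mathbf 1^T+C^TFC$ is lower triangular, with diagonal entries at most $(1+\delta)t$;

(ii) $F+F^T\succeq F^TP^{-1}F$.

Condition (i) allows a sequential sweep within the margin $\delta$. Condition (ii) is the usual contraction condition of the prediction-correction framework. Our sweep satisfies both, with $t=t_0$ and $F=t_l(\varepsilon_l\mathcal I+J_0)$ on each pair of siblings. The counterpart of $M_B$ is $M=\|C(a_j)_j\|_P^2$.

**Proposition 2** *Let $t>0$, $0<\delta\le1$ and $\ln q\ge7$, and assume (i) and (ii). If $\sum_ja_j=0$, then the mean of $M$ over all orders of the $a_j$ is at least*

$$\frac{2t}{\pi^2\delta}(\ln q-7)^2\sum_j\|a_j\|^2 .$$

*Proof* Let $\Pi=\mathcal I-\frac1q\mathbf 1\mathbf 1^T$. The mean Gram matrix of the $a_j$ is $\frac1{q-1}(\sum_j\|a_j\|^2)\Pi$, so

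$$\mathbb E\,M=\frac{\|P^{1/2}C\Pi\|_{\rm F}^2}{q-1}\sum_j\|a_j\|^2. \tag{17}$$

Put $W=C^TFC$ and $S=(W+W^T)/2$. By (i) and (ii), $S\succeq0$, $S_{jj}\le\delta t$ and $\|P^{-1/2}FC\|_{\rm F}^2\le2\delta tq$. Moreover $W_{ij}=-t$ for $i<j$, and $W_{ij}=t+2S_{ij}$ for $i>j$. In particular $|W_{ij}|\le3t$.

By Hilbert's inequality [20], the matrix with entries $1/(i-j)$ and zero diagonal has operator norm at most $\pi$. The Toeplitz matrix with entries $1/|i-j|$ and zero diagonal has symbol $-2\ln|2\sin(\phi/2)|$, so its eigenvalues are at least $-\ln4$. With $\|\cdot\|_*$ denoting the nuclear norm, these two facts give

$$\pi\|W\|_*\ge\sum_{i\ne j}\frac{W_{ij}}{i-j}=\sum_{i\ne j}\frac{t+S_{ij}}{|i-j|}\ge2tq(\ln q-1)-tq\ln4 .$$

The matrix $(\mathcal I-\Pi)W$ has rank at most one, so its nuclear norm is at most $\|W\|_{\rm F}\le3tq$. Consequently

$$\frac2\pi tq(\ln q-7)\le\|\Pi W\|_*\le\|P^{1/2}C\Pi\|_{\rm F}\,\|P^{-1/2}FC\|_{\rm F}\le\|P^{1/2}C\Pi\|_{\rm F}\sqrt{2\delta tq}.$$

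Insert this into (17). □

Thus the order $\delta^{-1}\log^2q$ in (16) is optimal within this class. The proposition concerns the constant in the estimate; it is not a complexity lower bound for arbitrary algorithms.

### 6.3 An Example

Let $n$ be even, $p=0$, $q=n+1$ and $c=(0,1)^T$. All blocks are scalar:

- for $j\le n$, take $B_j=(1,0)^T$ and $g_j(y_j)=(-1)^jy_j/\sqrt n$ on $|y_j|\le1/\sqrt n$;
- for $j=q$, take $B_q=(0,1)^T$ and $g_q(y_q)=y_q$ on $[0,1]$.

A saddle point is given by $y_j^*=-(-1)^j/\sqrt n$ for $j\le n$, $y_q^*=1$ and $\lambda^*=(0,1)^T$. The optimal value is $0$. On the domain of $g$,

$$\mathcal E_2(y)\ge\Big(1+\sum_{j\le n}g_j(y_j)\Big)+(1-y_q), \tag{18}$$

and both brackets are nonnegative and affine.

Run (2) from the origin, with any $\sigma>0$ and any admissible weight $s>\tau_*\sigma\|B\|^2=\tau_*\sigma n$. By symmetry the first component of the multiplier stays zero, so $y_j^k=\min\{k/s,1\}\,y_j^*$ for $j\le n$. Also $y_q^k=0$ as long as $k\gamma\sigma\le1$. By (18), both the iterates and their averages have $\mathcal E_2\ge1/2$ whenever $k\le\max\{s/2,1/(\gamma\sigma)\}$, and

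$$\max\Big\{\frac s2,\frac1{\gamma\sigma}\Big\}\ge\sqrt{\frac{s}{2\gamma\sigma}}>\frac{\sqrt n}2 .$$

Now run Algorithm 1 from the origin after one shuffle. Fix $\gamma$ and $\delta$, and take $\sigma=1/h$ and $s_j=(1+\delta)\tau_*\sigma$. Here $\sum_j\|a_j\|^2=2$ and $\|a\|=1$, so $\mathbb E\,R^2=O(\sigma h^2+1/\sigma)=O(h)$. Theorem 3 gives

$$\mathbb E\,\mathcal E_2(\bar y^k)=O\Big(\frac{\log q}k\Big).$$

An expected error below $1/2$ is therefore reached in $O(\log q)$ iterations. Scheme (2) needs at least $\sqrt{q-1}/2$ iterations, for every penalty.

## 7 Conclusion

For convex problems with a saddle point, the convergence theorem of G-LADMM extends to any number of sequentially updated blocks, once a tree of memory vectors is added. The threshold $(2+\gamma)/4$ holds blockwise and is sharp for the resulting method. With a fixed margin and a single shuffle, the number of blocks enters the expected ergodic constant explicitly only through its squared logarithm.

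The method stores a vector of length $m$ at each non-root node, and its rate bound grows like $1/\delta$ near the boundary of the domain. We do not claim that the condition on the first group is sharp, and we have not tested the method numerically.
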